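\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{innercond}{Condition}
\newenvironment{cond}[1]{\renewcommand\theinnercond{#1}\innercond}{\endinnercond}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_A}
\newcommand{\toP}{\overset{\Prob}{\to}}
\newcommand{\toD}{\overset{\mathcal D}{\to}}

\title{How much regression error can the kernelised generalised covariance measure tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

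\begin{document}
\maketitle

\begin{abstract}
The kernelised generalised covariance measure of Fern\'andez and Rivera tests conditional independence using two regressions that are fitted on the test data. Its guarantees concern a fixed kernel and require regression errors of order $o(n^{-1/4})$. We determine how far this rate can be relaxed when the kernel may change with $n$. We measure errors in the empirical $L^4$ norm, and assume that the noise has bounded fourth moments and variances bounded away from zero. We consider balanced kernels, for which no row of the Gram matrix is much heavier than the average off-diagonal row. In this setting we give a necessary and sufficient condition for the Rademacher wild bootstrap test to keep its asymptotic level over all regression methods with prescribed vanishing errors. If the covariate has a bounded density on $\R^d$, the squared exponential kernel with length-scale $n^{-2/(3d)}$ tolerates errors of order $o(n^{-1/6})$, and it remains consistent against fixed alternatives with non-zero conditional covariance. No balanced kernel tolerates more. The obstruction is a cubic bias, which is not controlled by the product of the two errors and which disappears when the regressions are trained on independent data.
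\end{abstract}

\section{Introduction}

This paper asks how accurate the regressions in a kernel-based conditional independence test have to be. Let $(X_i,Y_i,Z_i)_{i=1}^n$ be i.i.d., with $X_i$ and $Y_i$ real, and consider the null hypothesis $H_0:X\perp Y\mid Z$. Let $\widehat f$ be an estimator of $f(z)=\E(X|Z=z)$ computed from $(X_i,Z_i)_{i=1}^n$, and let $\widehat g$ be an estimator of $g(z)=\E(Y|Z=z)$ computed from $(Y_i,Z_i)_{i=1}^n$. The generalised covariance measure \cite{SP} and its weighted version \cite{SHB} are based on
\[
S_n(\omega)=\frac1{\sqrt n}\sum_{i=1}^n\omega(Z_i)R_i,\qquad\text{where}\qquad R_i=(X_i-\widehat f(Z_i))(Y_i-\widehat g(Z_i)).
\]
Fern\'andez and Rivera \cite[Section 4]{FR} kernelised this statistic as the new application of their framework for kernel-based tests. For a reproducing kernel Hilbert space $\mathcal H$ with kernel $K$, their kernelised generalised covariance measure (KGCM) is
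\begin{equation}\label{eq:psi}
\Psi_n=\sup_{\|\omega\|_{\mathcal H}=1}S_n(\omega)^2=\frac1n\sum_{i,j=1}^nK(Z_i,Z_j)R_iR_j .
\end{equation}
It is calibrated by the wild bootstrap. The test has two attractive features: it accepts any regression method, and it does not split the sample. Its analysis in \cite{FR} takes a fixed bounded kernel and assumes that both root mean squared errors are $o_p(n^{-1/4})$.

Conditions of this strength are standard for such tests. The product of the two errors is required to be $o_p(n^{-1/2})$ in \cite{SP}, in the Hilbert space extension \cite{LSP}, in the doubly robust kernel test of \cite{ZHYS}, and in the recent kernel test with in-sample regressions of \cite{BSD}. He et al.\ \cite{He} relate the Type-I error of kernel tests to the errors of regressions trained on separate data, and show that the kernel on $Z$ affects the level as well as the power. The projected covariance measure \cite{LKSS} learns a direction from the data, and splits the sample to do so. In specification testing it has long been known that a shrinking bandwidth can make a quadratic statistic less sensitive to preliminary estimates \cite{HM,FL,Zheng}, but those results concern parametric or kernel estimators. Likewise, the bias caused by reusing observations has been studied in detail for series estimators \cite{NR}. We follow the structure-agnostic viewpoint of \cite{BKW}, in which nothing is known about the estimators except their errors. We are not aware of an earlier level guarantee, or lower bound, for \eqref{eq:psi} with a shrinking bandwidth and arbitrary in-sample regressions.

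Let $\rho,\tau\to0$ be bounds for the errors of $\widehat f$ and $\widehat g$ in the empirical $L^4$ norm. Call the test \emph{valid} if it keeps its asymptotic level over all estimators that obey these bounds. Under a moment condition on the noise (Condition~\ref{c:M}), our results are as follows.
\begin{itemize}
\item[i)] For any sequence of balanced kernels (Condition~\ref{c:B}), the test is valid if and only if
\[
\sqrt n\,\mu\,\rho\tau+\sqrt n\,\rho\tau(\rho+\tau)+n\lambda\,\rho^2\tau^2\to0 .
\]
Here $\mu$ measures the largest off-diagonal entries of the normalised Gram matrix, and $\lambda$ is its largest eigenvalue. If the sum diverges, the size of the test tends to one. See Theorems~\ref{t:suff} and~\ref{t:nec}.
\item[ii)] The middle term does not involve the kernel, so no balanced kernel tolerates errors $\rho=\tau$ of order $n^{-1/6}$. This bound is attained. If $Z$ has a bounded density on $\R^d$, the squared exponential kernel with length-scale $n^{-2/(3d)}$ is valid whenever the middle term tends to zero, and it is consistent against fixed alternatives with non-zero conditional covariance. See Theorems~\ref{t:gauss} and~\ref{t:power}.
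\item[iii)] For this kernel with length-scale $\ell\le1$ and $n\ell^d\gg\log n$, and for $\rho=\tau$, an independent training sample increases the tolerated order of error precisely when $n\ell^d\ll n^{1/3}$. See Theorem~\ref{t:gauss}.
\end{itemize}
The rate in ii) is weaker than that of \cite{FR}, while the norm is stronger. Some change of norm is unavoidable: with mean squared errors alone, no length-scale in the range of iii) improves the exponent $1/4$ (Proposition~\ref{p:L2}).

The main difficulty in i) is that the regression errors are arbitrary functions of the noise. The conditioning argument of \cite{SP} handles the terms of \eqref{eq:psi} that involve only one of the two errors. For the terms that are linear in both, we use the fact that their second moments factorise under $H_0$, and we apply Bessel's inequality to each factor. Three explicit pairs of estimators show that the resulting bound cannot be improved.

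Throughout, products of vectors are taken coordinatewise, $\|v\|$ is the Euclidean norm, and $\|v\|_{p,n}=(n^{-1}\sum_i|v_i|^p)^{1/p}$. We set $\sign(0)=1$. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. Limits are taken as $n\to\infty$, and we usually omit the index $n$.

\section{Validity of the test with in-sample regressions}\label{s:main}

In this section we condition on $Z_1,\dots,Z_n$ and regard them as fixed distinct points. The kernel may depend on $n$ and on these points, and we also write $K$ for its Gram matrix. Define
\[
x_i=X_i-f(Z_i),\quad y_i=Y_i-g(Z_i),\quad a_i=f(Z_i)-\widehat f(Z_i),\quad b_i=g(Z_i)-\widehat g(Z_i),
\]
so that $R=(x+a)(y+b)$. As in the experiments of \cite{FR}, the bootstrap statistic $\Psi_n^W$ is obtained by replacing $R_i$ with $W_iR_i$, where the $W_i$ are independent fair signs. We fix $\alpha\in(0,1)$ and reject $H_0$ when
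\[
p_n:=\Prob_D(\Psi_n^W\ge\Psi_n)\le\alpha ,
\]
where $\Prob_D$ denotes probability given the data.

Our first condition describes the null distributions, which may vary with $n$.

\begin{cond}{M}\label{c:M}
The variables $x_1,\dots,x_n,y_1,\dots,y_n$ are independent and centred. For a fixed $M\ge1$, their variances are at least $1/M$ and their fourth moments are at most $M$.
\end{cond}

The second describes the regressions. It puts no restriction on their form.

\begin{cond}{R}\label{c:R}
The vector $a$ is a measurable function of $x$, the vector $b$ is a measurable function of $y$, and almost surely $\|a\|_{4,n}\le\rho$ and $\|b\|_{4,n}\le\tau$.
\end{cond}

The third says that the kernel is \emph{balanced}: it is not concentrated on the diagonal or on a small part of the sample. Put $N^2=\sum_{i\ne j}K_{ij}^2$.

\begin{cond}{B}\label{c:B}
For a fixed $B$ and all large $n$, we have $N>0$ and $\max_j\sum_{i=1}^nK_{ij}^2\le BN^2/n$.
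\end{cond}

By the law of large numbers, this holds almost surely for every fixed bounded kernel with $\E K(Z_1,Z_2)^2>0$. Shrinking length-scales are treated in Section~\ref{s:gauss}.

Let $A$ be the matrix with zero diagonal and $A_{ij}=K_{ij}/N$ for $i\ne j$. The kernel enters our results through the numbers
\[
\mu=\Big(\sum_{j=1}^nm_j^2\Big)^{1/2},\quad\text{where } m_j=\max_i|A_{ij}|,\qquad\text{and}\qquad\lambda=\frac{\lambda_{\max}(K)}N .
\]
Define
\[
\Delta_2=\sqrt n\,\mu\rho\tau,\qquad\Delta_3=\sqrt n\,\rho\tau(\rho+\tau),\qquad\Delta_4=n\lambda\rho^2\tau^2,\qquad\Delta=\Delta_2+\Delta_3+\Delta_4 .
\]
Let $\beta_n$ be the size of the test, that is, the supremum of $\Prob(p_n\le\alpha)$ over all distributions and estimators satisfying Conditions~\ref{c:M} and~\ref{c:R}. The test is \emph{valid} if $\limsup\beta_n\le\alpha$. In the next three statements, $\rho$ and $\tau$ are positive sequences that tend to zero.

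\begin{theorem}\label{t:suff}
Assume Condition~\ref{c:B}. If $\Delta\to0$, then $\Prob(p_n\le\alpha)\to\alpha$, uniformly over the distributions and estimators satisfying Conditions~\ref{c:M} and~\ref{c:R}.
\end{theorem}

This sufficient condition is also necessary, for every balanced kernel and every level.

\begin{theorem}\label{t:nec}
Assume Condition~\ref{c:B}. If $\Delta\not\to0$, then $\limsup\beta_n>\alpha$. If $\Delta\to\infty$, then $\beta_n\to1$. Both conclusions remain true if the supremum is restricted to the case where the $X_i$ and $Y_i$ are independent fair signs and, for each $j$, the values $\widehat f(Z_j)$ and $\widehat g(Z_j)$ do not depend on $(X_j,Y_j)$.
\end{theorem}

Thus leave-one-out residuals do not remove any of the three terms. An independent training sample removes the first two. After conditioning on such a sample, $a$ and $b$ are deterministic, and we record this simpler case for comparison.

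\begin{proposition}\label{p:split}
Assume Condition~\ref{c:B}, and restrict Condition~\ref{c:R} to deterministic $a$ and $b$. Then the test is valid if $\Delta_4\to0$. The converse holds when $\sqrt n\lambda\to\infty$.
\end{proposition}

\begin{remark}\label{r:Op}
The convergence in Theorem~\ref{t:suff} also holds for estimators with $\|a\|_{4,n}=O_p(\rho)$ and $\|b\|_{4,n}=O_p(\tau)$. Indeed, replace $a$ by $0$ when $\|a\|_{4,n}>L\rho$, and do likewise for $b$. The new vectors satisfy Condition~\ref{c:R} with $L\rho$ and $L\tau$, and for large $L$ they differ from the old ones with small probability.
\end{remark}

\subsection{Proofs of Theorems~\ref{t:suff} and~\ref{t:nec} and Proposition~\ref{p:split}}

Write $r_j^2=\sum_iA_{ij}^2$. The matrix $K$ is positive semidefinite, and Condition~\ref{c:B} gives $K_{jj}/N\le\sqrt{B/n}$. Hence
\begin{equation}\label{eq:facts}
\sum_jr_j^2=1,\qquad r_j^2\le\frac Bn,\qquad\frac1{\sqrt n}\le\|A\|_{\rm op}\le\lambda\le\sqrt B,\qquad0\preceq\frac KN-A\preceq\sqrt{\frac Bn}\,I .
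\end{equation}
By the Cauchy--Schwarz inequality, for all $u,v\in\R^n$,
\begin{equation}\label{eq:schur}
\sum_{i,j}A_{ij}^2|u_iv_j|\le\Big(\sum_ir_i^2u_i^2\Big)^{1/2}\Big(\sum_jr_j^2v_j^2\Big)^{1/2}\le\frac Bn\|u\|\|v\| .
\end{equation}
We will also use the quantity
\begin{equation}\label{eq:eps}
\varepsilon:=\sqrt n\rho^2\tau^2\le\min\{\rho\Delta_3,\Delta_4\}.
\end{equation}

Let $\ip uv=u^\top Av$, $\xi=xy$ and $c=ab$. Condition~\ref{c:R} gives $\|c\|\le\sqrt n\rho\tau$. Set
\[
\widehat U=\ip RR,\qquad\widehat U^W=\ip{WR}{WR},\qquad U=\ip\xi\xi,\qquad U^W=\ip{W\xi}{W\xi}.
\]
Since $W_i^2=1$, the diagonal terms of $\Psi_n$ and $\Psi_n^W$ agree, and so $p_n=\Prob_D(\widehat U^W\ge\widehat U)$. Expanding $R=\xi+xb+ay+c$ gives
\begin{equation}\label{eq:exp}
\widehat U=U+T_1+2T_2+2T_2'+2T_3+T_4,
\end{equation}
where
\begin{gather*}
T_1=\ip{2\xi+xb}{xb}+\ip{2\xi+ay}{ay},\\
T_2=\ip\xi c,\qquad T_2'=\ip{xb}{ay},\qquad T_3=\ip{xb+ay}c,\qquad T_4=\ip cc .
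\end{gather*}
The next lemma is our main estimate.

\begin{lemma}\label{l:pert}
Assume Conditions~\ref{c:M}, \ref{c:R} and~\ref{c:B}, with $\rho,\tau\le L$. There is a constant $C=C(M,B,L)$ such that
\begin{enumerate}[label=\roman*.]
\item $\E T_1^2\le C(\rho+\tau)^2$;
\item $\E T_2^2+\E(T_2')^2\le C(\Delta_2^2+\Delta_4)$;
\item $\E T_3^2\le C\Delta_3^2$;
\item $-\sqrt B\,\varepsilon\le T_4\le\Delta_4$;
\item $\E(\widehat U^W-U^W)^2\le C(\rho+\tau+\varepsilon)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar a_i=(\E a_i^4)^{1/4}$ and $\bar b_i=(\E b_i^4)^{1/4}$. Then
\[
\|\bar a^2\|\le\sqrt n\rho^2,\qquad\|\bar b^2\|\le\sqrt n\tau^2,\qquad\|\bar a\bar b\|\le\sqrt n\rho\tau .
\]
We use throughout that $(x,a)$ is independent of $(y,b)$.

\emph{Item i.} The first half of $T_1$ equals $\sum_{i\ne j}A_{ij}x_ix_j(2y_i+b_i)b_j$. Conditioning on $y$ shows that its second moment is at most $C\sum_{i,j}A_{ij}^2(1+\bar b_i^2)\bar b_j^2$. By \eqref{eq:schur} this is at most $C\tau^2$. The second half is symmetric.

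\emph{Item ii.} The variables $x_ix_{i'}-\E(x_ix_{i'})$, for $i\le i'$, are orthogonal and have second moments at most $M$. Bessel's inequality therefore gives
\[
\sum_{i,i'}\operatorname{Cov}(x_ix_{i'},\varphi)^2\le2M\,\E\varphi^2
\]
for every square integrable $\varphi$. Taking $\varphi=a_ja_{j'}$, we can write
\[
\E(x_ix_{i'}a_ja_{j'})=P_{ii'}^{jj'}+\widetilde P_{ii'}^{jj'},\qquad
P_{ii'}^{jj'}=\mathbf 1_{\{i=i'\}}\E(x_i^2)\E(a_ja_{j'}),\qquad
\sum_{i,i'}(\widetilde P_{ii'}^{jj'})^2\le C\bar a_j^2\bar a_{j'}^2 .
\]
Note that $|P_{ii}^{jj'}|\le C\bar a_j\bar a_{j'}$. Decompose $\E(y_iy_{i'}b_jb_{j'})=Q_{ii'}^{jj'}+\widetilde Q_{ii'}^{jj'}$ in the same way. By independence,
\[
\E T_2^2=\sum_{i,i',j,j'}A_{ij}A_{i'j'}(P+\widetilde P)_{ii'}^{jj'}(Q+\widetilde Q)_{ii'}^{jj'} .
\]
The product $PQ$ contributes
\[
\sum_i\E(x_i^2)\,\E(y_i^2)\,\E(Ac)_i^2\le C\lambda^2n\rho^2\tau^2\le C\Delta_4 .
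\]
For $\widetilde P\widetilde Q$, use $|A_{ij}A_{i'j'}|\le m_jm_{j'}$ and apply Cauchy--Schwarz in $(i,i')$. This gives the bound $C(\sum_jm_j\bar a_j\bar b_j)^2\le C\Delta_2^2$. In the two mixed products only $i=i'$ contributes. Applying Cauchy--Schwarz first in $i$ and then in $(j,j')$ bounds each of them by
\[
C\sum_{j,j'}\bar a_j\bar b_j\bar a_{j'}\bar b_{j'}\Big(\sum_iA_{ij}^2A_{ij'}^2\Big)^{1/2}\le C\|\bar a\bar b\|^2\Big(\sum_ir_i^4\Big)^{1/2}\le C\varepsilon\le C\Delta_4 .
\]

For $T_2'=\sum_{i,j}A_{ij}(x_ia_j)(y_jb_i)$, the indices of the second factor are exchanged:
\[
\E(T_2')^2=\sum_{i,i',j,j'}A_{ij}A_{i'j'}(P+\widetilde P)_{ii'}^{jj'}(Q+\widetilde Q)_{jj'}^{ii'} .
\]
Since $A$ is symmetric, $|A_{ij}|\le\sqrt{m_im_j}$. Cauchy--Schwarz in all four indices bounds the contribution of $\widetilde P\widetilde Q$ by
\[
\Big(\sum m_jm_{j'}(\widetilde P_{ii'}^{jj'})^2\Big)^{1/2}\Big(\sum m_im_{i'}(\widetilde Q_{jj'}^{ii'})^2\Big)^{1/2}
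\le C\Big(\sum_jm_j\bar a_j^2\Big)\Big(\sum_im_i\bar b_i^2\Big)\le C\Delta_2^2 .
\]
By Cauchy--Schwarz in $(j,j')$ and \eqref{eq:schur}, the contribution of $P\widetilde Q$ is at most
\[
C\sum_i\sum_{j,j'}|A_{ij}A_{ij'}|\,\bar a_j\bar a_{j'}|\widetilde Q_{jj'}^{ii}|\le C\sum_{i,j}A_{ij}^2\bar b_i^2\bar a_j^2\le C\rho^2\tau^2\le C\Delta_4 .
\]
The product $\widetilde PQ$ is symmetric. The product $PQ$ forces $i=i'$ and $j=j'$, and so it is also bounded by $C\sum_{i,j}A_{ij}^2\bar b_i^2\bar a_j^2$.

\emph{Item iii.} We have $|T_3|\le\sqrt n\rho\tau\,(\|A(xb)\|+\|A(ay)\|)$. Conditioning on $y$ gives $\E\|A(xb)\|^2=\sum_ir_i^2\E(x_i^2)\E(b_i^2)\le C\tau^2$. Likewise $\E\|A(ay)\|^2\le C\rho^2$.

\emph{Item iv.} By \eqref{eq:facts}, the eigenvalues of $A$ lie in $[-\sqrt{B/n},\lambda]$, and $\|c\|^2\le n\rho^2\tau^2$.

\emph{Item v.} Let $w_i=(\E(R_i-\xi_i)^4)^{1/2}$. By independence, $w_i\le C(\bar a_i^2+\bar b_i^2+\bar a_i^2\bar b_i^2)$. Hence $\sum_iw_i\le Cn(\rho^2+\tau^2)$. Since $\|\bar a^2\bar b^2\|\le\|\bar a\bar b\|^2\le\sqrt n\varepsilon$, we also have $\|w\|\le C\sqrt n(\rho^2+\tau^2+\varepsilon)$. Therefore
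\begin{align*}
\E(\widehat U^W-U^W)^2&=2\sum_{i,j}A_{ij}^2\,\E(R_iR_j-\xi_i\xi_j)^2\le C\sum_{i,j}A_{ij}^2(w_i+w_j+w_iw_j)\\
&\le\frac Cn\Big(\sum_iw_i+\|w\|^2\Big)\le C(\rho+\tau+\varepsilon)^2.\qedhere
\end{align*}
\end{proof}

The statistics $U$ and $U^W$ do not involve the regressions, and their behaviour is classical. The following form is proved in Appendix~\ref{s:aux}.

\begin{lemma}\label{l:oracle}
Assume Conditions~\ref{c:M} and~\ref{c:B}. Every subsequence has a further subsequence along which $U\toD\Gamma$, where the distribution function $F$ of $\Gamma$ is continuous, and strictly increasing on $\{0<F<1\}$. If also $\widehat U^W-U^W\toP0$, then $p_n=1-F(\widehat U)+o_p(1)$ along this subsequence.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{t:suff}}

\begin{proof}
Take any sequence of admissible distributions and estimators. By \eqref{eq:eps}, \eqref{eq:exp} and Lemma~\ref{l:pert}, both $\widehat U-U$ and $\widehat U^W-U^W$ tend to zero in probability. By Lemma~\ref{l:oracle}, every subsequence has a further one along which $p_n\toD1-F(\Gamma)$, and this limit is uniform on $[0,1]$. Thus $\Prob(p_n\le\alpha)\to\alpha$. The convergence is uniform because the sequence was arbitrary.
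\end{proof}

\subsubsection{Proofs of Theorem~\ref{t:nec} and Proposition~\ref{p:split}}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
Let the $X_i$ and $Y_i$ be independent fair signs. Then $f=g=0$, the fitted values are $-a$ and $-b$, and the $\xi_i$ are also independent fair signs.

It is enough to work along subsequences. Multiplying $\rho$ and $\tau$ by a common factor in $(0,1]$ shrinks the class of estimators, and reduces $\Delta$ continuously towards zero. We may therefore assume that $\Delta$ is a positive constant when proving the first claim, and that $\Delta\to\infty$ with $(\rho+\tau)\Delta\to0$ when proving the second. In both situations $\Delta$ is bounded away from zero, and $\varepsilon\to0$ by \eqref{eq:eps}. Passing to a subsequence, we assume that $\lambda$ and the three ratios $\Delta_j/\Delta$ converge, and that $U\toD\Gamma$ as in Lemma~\ref{l:oracle}. By Lemmas~\ref{l:pert} and~\ref{l:oracle}, all admissible estimators then satisfy
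\[
T_1=o_p(1),\qquad T_4\ge-o(1),\qquad p_n=1-F(\widehat U)+o_p(1).
\]

Let $q$ be the unique solution of $F(q)=1-\alpha$. Suppose that we find estimators for which
\begin{equation}\label{eq:shift}
\widehat U\ge U+\kappa\Delta+o_p(\Delta).
\end{equation}
If $\Delta\to\infty$, this gives $p_n\toP0$. If $\Delta$ is constant, it gives
\[
\liminf\Prob(p_n\le\alpha)\ge\Prob(\Gamma+\kappa\Delta>q)>\alpha .
\]
We establish \eqref{eq:shift} in three cases, apart from one subcase that we treat directly.

\medskip
\emph{Case 1: $\lim\Delta_3/\Delta>0$.} By symmetry, assume $\tau\ge\rho$. Take
\[
a_j=\rho\,\sign((Ax)_j),\qquad b_j=\tau .
\]
In this case $\lambda=(\rho+\tau)^2\Delta_4/\Delta_3^2\to0$, and $\lambda\Delta_4=(\rho+\tau)^2(\Delta_4/\Delta_3)^2\to0$.

The leading term is $\ip{xb}c=\rho\tau^2\phi(x)$, where $\phi(x)=\sum_j|(Ax)_j|$. Khintchine's inequality and \eqref{eq:facts} give
\[
\E\phi(x)\ge\frac1{\sqrt2}\sum_jr_j\ge\frac{\sum_jr_j^2}{\sqrt2\max_jr_j}\ge\sqrt{\frac n{2B}} .
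\]
The function $\phi$ is convex and has the subgradient $A\sign(Ax)$, whose norm is at most $\lambda\sqrt n$. Let $x^{(i)}$ be $x$ with its $i$-th coordinate resampled. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} yields
\[
\Var\phi(x)\le\sum_i\E\big(\phi(x)-\phi(x^{(i)})\big)_+^2\le4n\lambda^2=o(n).
\]
Since $\sqrt n\rho\tau^2\ge\Delta_3/2$, we obtain $\ip{xb}c\ge\kappa\Delta+o_p(\Delta)$.

The remaining terms $T_2$, $T_2'$ and $\ip{ay}c$ are linear in $y$. Conditioning on $x$ bounds their second moments by $\lambda\Delta_4$, $\rho^2\tau^2$ and $\rho^2\lambda\Delta_4$ respectively. All three tend to zero, so \eqref{eq:shift} holds.

\medskip
\emph{Case 2: $\Delta_3/\Delta\to0$ and $\Delta_4/\Delta\to0$.} For each $j$ choose $\nu(j)\ne j$ with $|A_{\nu(j)j}|=m_j$. Put $\sigma_j=\sign A_{\nu(j)j}$ and $u_j=(\sqrt n\,m_j/\mu)^{1/2}$, so that $\|u\|_{4,n}=1$. Take
\[
a_j=-\rho u_jx_{\nu(j)},\qquad b_j=-\tau u_j\sigma_jy_{\nu(j)} .
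\]
Then $c=\Pi\xi$, where $\Pi_{j\nu(j)}=\rho\tau u_j^2\sigma_j$ and the other entries of $\Pi$ vanish. Thus $T_2=\xi^\top A\Pi\xi$, and
\[
\E T_2=\rho\tau\sum_jm_ju_j^2=\Delta_2,\qquad\Var T_2\le2\|A\Pi\|_{\rm F}^2\le2\lambda^2n\rho^2\tau^2=2\lambda\Delta_4=o(\Delta^2),
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Next,
\[
T_2'=\rho\tau\sum_{i,j}A_{ij}\sigma_iu_iu_j\;x_ix_{\nu(j)}\,y_jy_{\nu(i)} .
\]
A monomial in this sum is constant only if $i=\nu(j)$ and $j=\nu(i)$. In that case $A_{ij}\sigma_i=m_i$, so $\E T_2'\ge0$.

Each non-constant monomial arises from at most four pairs $(i,j)$. Indeed, a non-trivial $x$-part leaves two choices for $i$, while a trivial one forces $i=\nu(j)$, and the analogous statement holds for the $y$-part and $j$. Distinct monomials are orthonormal, so \eqref{eq:schur} gives
\[
\Var T_2'\le4\rho^2\tau^2\sum_{i,j}A_{ij}^2u_i^2u_j^2\le4B\rho^2\tau^2\to0 .
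\]
Finally, $T_3=o_p(\Delta)$ by Lemma~\ref{l:pert}. Since $\Delta_2/\Delta\to1$, we obtain \eqref{eq:shift}.

\medskip
\emph{Case 3: $\Delta_3/\Delta\to0$ and $\lim\Delta_4/\Delta>0$.} Let $v$ be a unit eigenvector for the largest eigenvalue $\lambda'$ of $A$. By \eqref{eq:facts}, $0\le\lambda-\lambda'\le\sqrt{B/n}$. Take the deterministic errors
\[
a_j=\rho n^{1/4}|v_j|^{1/2},\qquad b_j=\tau n^{1/4}|v_j|^{1/2}\sign v_j ,
\]
so that $c=\sqrt n\rho\tau v$. Then $T_4=\Delta_4+O(\varepsilon)$ and $\E T_2^2=\|Ac\|^2\le\lambda\Delta_4$. Moreover, $\E(T_2')^2\le B\rho^2\tau^2$ by \eqref{eq:schur}, and $T_3=o_p(\Delta)$ by Lemma~\ref{l:pert}. Hence \eqref{eq:shift} holds if $\Delta\to\infty$ or if $\lambda\to0$.

It remains to treat constant $\Delta$ with $\lambda\to\lambda_*>0$. Then $\|c\|^2=\Delta_4/\lambda\to\gamma^2$ for some $\gamma>0$, and
\[
\widehat U=\ip{\xi+c}{\xi+c}+o_p(1).
\]
Since $|(Ac)_i|\le r_i\|c\|\to0$ uniformly in $i$ and $\|Ac\|$ is bounded, Lemma~\ref{l:lind} allows us to replace $\xi$ by a standard Gaussian vector, both here and in $U$. Diagonalising $A$ and passing to a further subsequence, we get
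\[
\Gamma\overset{\mathcal D}{=}\lambda_*G^2+\Gamma'\qquad\text{and}\qquad\widehat U\toD\lambda_*(G+\gamma)^2+\Gamma',
\]
where $G$ is standard normal and independent of $\Gamma'$. Now $\Prob(|G+\gamma|\le t)<\Prob(|G|\le t)$ for every $t>0$. Also, $\Prob(\Gamma'<q)>0$ because $F(q)>0$. Conditioning on $\Gamma'$ gives
\[
\liminf\Prob(p_n\le\alpha)\ge\Prob\big(\lambda_*(G+\gamma)^2+\Gamma'>q\big)>\Prob(\Gamma>q)=\alpha .
\]

In each of the three cases Condition~\ref{c:R} holds, and $a_j$ and $b_j$ do not depend on $(x_j,y_j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:split}]
For deterministic $a$ and $b$, we have $\E T_2^2\le C\|Ac\|^2\le C\lambda\Delta_4$, and $\E(T_2')^2\le C\rho^2\tau^2$ by \eqref{eq:schur}. Since $\max_i|(Ac)_i|\le\sqrt B\rho\tau$ and $\|Ac\|\le\lambda\sqrt n\rho\tau$,
\[
\E T_3^2\le C\sum_i(a_i^2+b_i^2)(Ac)_i^2\le C\sqrt n(\rho^2+\tau^2)\,\|Ac\|\max_i|(Ac)_i|\le C(\rho^2+\tau^2)\Delta_4 .
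\]
As $\varepsilon\le\Delta_4$, the proof of Theorem~\ref{t:suff} applies when $\Delta_4\to0$.

Conversely, suppose that $\Delta_4\not\to0$ and $\sqrt n\lambda\to\infty$. Reduce $\rho$ and $\tau$ so that $\Delta_4$ is a positive constant along a subsequence. Then $\varepsilon=\Delta_4/(\sqrt n\lambda)\to0$, and $T_3=o_p(1)$ by the last display. The argument of Case~3 now applies with $\Delta_4$ in place of $\Delta$.
\end{proof}

\section{Application to the squared exponential kernel}\label{s:gauss}

We now take the kernel used in the experiments of \cite{FR}, namely $K(z,z')=\exp(-\|z-z'\|^2/\ell^2)$, and let the length-scale $\ell$ depend on $n$. Put $k=n\ell^d$, which is the order of the number of observations within distance $\ell$ of a typical point.

\begin{cond}{D}\label{c:D}
The $Z_i$ are i.i.d.\ with a fixed bounded density $p_Z$ on $\R^d$. The length-scale is deterministic, $\ell\le1$, and $k/\log n\to\infty$.
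\end{cond}

Lemma~\ref{l:design} in the appendix shows that, for almost every sequence $(Z_i)_{i\ge1}$, Condition~\ref{c:B} then holds and
\begin{equation}\label{eq:design}
N^2\asymp nk,\qquad\mu\asymp k^{-1/2},\qquad\lambda\asymp\sqrt{k/n}.
\end{equation}

\subsection{Analysis under the null hypothesis}

The statements of this subsection are conditional on $(Z_i)_{i\ge1}$ and hold almost surely. The level guarantees also hold unconditionally, by dominated convergence.

\begin{theorem}\label{t:gauss}
Assume Condition~\ref{c:D}, and let $\rho,\tau\to0$.
\begin{enumerate}[label=\roman*.]
\item The test is valid if and only if
\[
\sqrt{n/k}\,\rho\tau+\sqrt n\,\rho\tau(\rho+\tau)+\sqrt{nk}\,\rho^2\tau^2\to0 .
\]
\item If $\sqrt n\rho\tau(\rho+\tau)\to0$, the test with $\ell=n^{-2/(3d)}$ is valid. Otherwise, no sequence of kernels satisfying Condition~\ref{c:B} gives a valid test.
\item If $\rho=\tau$, the test is valid if and only if
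\[
\rho=o\big(\min\{(k/n)^{1/4},(nk)^{-1/8}\}\big).
\]
When the regressions are trained on independent data, it is valid if and only if $\rho=o((nk)^{-1/8})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item i follows from \eqref{eq:design} and Theorems~\ref{t:suff} and~\ref{t:nec}.

In item ii we have $k=n^{1/3}$. Writing $t=n^{1/3}\rho\tau$, we get $\Delta_2\asymp t$, $\Delta_4\asymp t^2$ and $\Delta_3\ge2t^{3/2}$. Thus $\Delta_3\to0$ implies $\Delta\to0$. The second assertion follows from Theorem~\ref{t:nec}, since $\Delta\ge\Delta_3$ for every kernel.

In item iii we have $\Delta_3\asymp(\Delta_2\Delta_4)^{1/2}$, so validity is equivalent to $\Delta_2+\Delta_4\to0$. The last assertion follows from Proposition~\ref{p:split}, because $\sqrt n\lambda\asymp\sqrt k\to\infty$.
\end{proof}

By item ii, a single length-scale tolerates every pair $(\rho,\tau)$ that any balanced kernel tolerates. By Remark~\ref{r:Op}, it suffices in particular that both errors be $o_p(n^{-1/6})$. As the length-scale decreases, the threshold in item iii rises from $n^{-1/4}$ at $k=n$ to $n^{-1/6}$ at $k=n^{1/3}$, and then falls again. The estimators that cause the fall are simple: for this kernel, Case~2 above fits $X_j$ and $Y_j$ by shrunken copies of the responses at the nearest neighbour of $Z_j$.

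For unequal errors, validity is no longer decided by the product $\rho\tau$. For example, take $\rho=n^{-1/4}$ and $\tau=n^{-1/10}$. The choice $k=n^{1/3}$ is valid for independently trained regressions, and also for in-sample regressions with equal errors and the same product. With in-sample errors $\rho$ and $\tau$, however, $\Delta_3\ge n^{1/20}$, and the size tends to one for every balanced kernel.

We next show that the gain over $n^{-1/4}$ is not available if, as in \cite{FR}, only the mean squared errors are controlled.

\begin{proposition}\label{p:L2}
Assume Condition~\ref{c:D}, and let the $X_i$ and $Y_i$ be independent fair signs, independent of the $Z_i$. If $\rho,\tau\to0$ and $\sqrt n\rho\tau\to\infty$, there are errors $a$ and $b$, depending only on the $Z_i$, such that $\|a\|_{2,n}=\rho$, $\|b\|_{2,n}=\tau$ and $p_n\toP0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:design}, there is a set $S$ of $|S|\asymp k$ indices with $K_{ij}\ge e^{-d}$ for $i,j\in S$. Put $a_i=\rho\sqrt{n/|S|}$ and $b_i=\tau\sqrt{n/|S|}$ on $S$, and $a_i=b_i=0$ elsewhere. Then $c=\gamma\mathbf 1_S$ with $\gamma=n\rho\tau/|S|$, and
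\[
T_4\asymp k\gamma^2\sqrt{k/n}\asymp n\rho^2\tau^2\sqrt{n/k}\to\infty .
\]
The $R_i$ are independent, with $\E R=c$ and $\E R_i^2=1+w\mathbf 1_S(i)$, where
\[
w=\gamma^2+n(\rho^2+\tau^2)/|S|=o(k\gamma^2).
\]
In particular, $1+w\sqrt{k/n}=o(T_4)$. By \eqref{eq:schur}, the second moments of $\widehat U^W$ and of $\ip{R-c}{R-c}$ are at most $C(1+w^2k/n)=o(T_4^2)$. Furthermore,
\[
\E\ip{R-c}c^2\le(1+w)\lambda^2\|c\|^2\le C(1+w)\sqrt{k/n}\;T_4=o(T_4^2).
\]
Thus $\widehat U/T_4\toP1$ and $\widehat U^W/T_4\toP0$, which gives $p_n\toP0$.
\end{proof}

\subsection{Analysis under the alternative hypothesis}

We now check that the test keeps its power under the slower regression rates. Probabilities are unconditional in this subsection, and $\theta(z)=\E(x_1y_1|Z_1=z)$ is the conditional covariance. We write $\widehat\theta$ for its unitary Fourier transform.

\begin{theorem}\label{t:power}
We have $p_n\toP0$ in each of the following situations.
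\begin{enumerate}[label=\roman*.]
\item Condition~\ref{c:D} holds and $\ell\to0$. The distribution is fixed, $\E(x_1^4+y_1^4|Z_1)$ is bounded, and $\Prob(\theta(Z_1)\ne0)>0$. The regressions satisfy $\|a\|_{4,n}+\|b\|_{4,n}\toP0$.
\item The $Z_i$ are uniform on $[0,1]^d$, and $\ell=n^{-2/(4s+d)}$ for some $s\ge d/2$. Given $Z_i$, the pair $(x_i,y_i)$ is normal with unit variances and correlation $\theta_n(Z_i)$. The function $\theta_n$ vanishes outside $[0,1]^d$ and, with $\delta_n=n^{-2s/(4s+d)}$, satisfies
\[
|\theta_n|\le\tfrac12,\qquad\int\|\zeta\|^{2s}|\widehat\theta_n(\zeta)|^2d\zeta\le1,\qquad\|\theta_n\|_{L^2}/\delta_n\to\infty .
\]
Given the $Z_i$, Condition~\ref{c:R} holds with $\rho=\tau=o(\delta_n^{1/2})$.
\end{enumerate}
\end{theorem}

The sequence $\delta_n$ is the classical separation rate for testing against $s$-smooth alternatives \cite{IS}. At this length-scale $\delta_n=(nk)^{-1/4}$, and $s\ge d/2$ is equivalent to $k\ge n^{1/3}$. By Theorem~\ref{t:gauss}, the test in item ii is therefore valid, and it attains this rate without sample splitting. The threshold $d/2$ is sharp for validity. If $d/4<s<d/2$, the same choice of length-scale with $\rho^2=\tau^2=\delta_n/\log n$ gives $\Delta_2\asymp n^{(d-2s)/(4s+d)}/\log n$, so the size tends to one.

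\begin{proof}[Proof of Theorem~\ref{t:power}]
For $\psi\in L^2(\R^d)$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\iint K(z,z')\psi(z)\psi(z')\,dz\,dz'=\pi^{d/2}\ell^d\int e^{-\ell^2\|\zeta\|^2/4}|\widehat\psi(\zeta)|^2d\zeta .
\end{equation}

\emph{Item i.} Let $J=\sum_{i\ne j}K_{ij}\xi_i\xi_j$. Applying \eqref{eq:planch} to $\psi=\theta p_Z$ gives $\E J/(nk)\to\pi^{d/2}\|\psi\|_{L^2}^2>0$. Since $p_Z$ and $\E(\xi_1^2|Z_1)$ are bounded, the variance formula for $U$-statistics gives
\[
\Var J\le C(n^3\ell^{2d}+n^2\ell^d)=o(n^2k^2).
\]
Hence $\xi^\top K\xi\ge J\ge\kappa nk$ with probability tending to one. By H\"older's inequality, $\|R-\xi\|=o_p(\sqrt n)$, and by \eqref{eq:design}, $\lambda_{\max}(K)\le Ck$. The triangle inequality for the seminorm $(v^\top Kv)^{1/2}$ now shows that $\Psi_n\ge\kappa k$ with probability tending to one. On the other hand, $\E_D\Psi_n^W=\|R\|^2/n=O_p(1)$. Markov's inequality gives $p_n=O_p(1/k)$.

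\emph{Item ii.} We absorb the dependence into the regression errors, so that Lemma~\ref{l:pert} applies. Write $\theta_i=\theta_n(Z_i)$, and set
\[
\eta=\|\theta_n\|_{L^2}^{1/2}\le1,\qquad\Lambda=\sqrt{nk}\,\eta^4=(\|\theta_n\|_{L^2}/\delta_n)^2\to\infty .
\]
Since $s\ge d/2$, we have $k\delta_n\ge1$, and so $k\eta^2\to\infty$. Note also that $\rho=o(\eta)$.

We can realise the noise as $x=x'+u$ and $y=y'+v$, where $u_i=|\theta_i|^{1/2}G_i$ and $v_i=\sign(\theta_i)u_i$. Given the $Z_i$, the variables $G_i\sim N(0,1)$ and $x_i',y_i'\sim N(0,1-|\theta_i|)$ are all independent. Then $R=(x'+a')(y'+b')$, with $a'=u+a$ and $b'=v+b$.

Condition on all the $Z_i$ and $G_i$. The pair $(x',y')$ satisfies Condition~\ref{c:M} with $M=3$, the vector $a'$ is a function of $x'$, and $b'$ is a function of $y'$. Fix $L\ge1$. Since $\E\|u\|_{4,n}^4=3\eta^4$, the event $\|u\|_{4,n}\le L\eta$ has probability at least $1-3/L^4$. On this event, for large $n$, the vectors $a'$ and $b'$ satisfy Condition~\ref{c:R} with both bounds equal to $2L\eta$. For these bounds,
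\[
\Delta_2\asymp\frac\Lambda{k\eta^2},\qquad\Delta_3\asymp\frac\Lambda{\sqrt{k\eta^2}},\qquad\Delta_4\asymp\Lambda,\qquad\varepsilon\asymp\frac\Lambda{\sqrt k}.
\]
The statistics $U$ and $U^W$ built from $(x',y')$ have bounded second moments. Applying Lemma~\ref{l:pert}, and then letting $L\to\infty$, gives
\begin{equation}\label{eq:alt}
\widehat U=\ip{a'b'}{a'b'}+o_p(\Lambda),\qquad\widehat U^W=o_p(\Lambda).
\end{equation}

By H\"older's inequality, $\|uv\|=O_p(\sqrt n\eta^2)$ and $\|a'b'-uv\|=o_p(\sqrt n\eta^2)$. As $\|A\|_{\rm op}\le C\sqrt{k/n}$, it follows that
\[
\ip{a'b'}{a'b'}=\frac{J'}N+o_p(\Lambda),\qquad\text{where}\qquad J'=\sum_{i\ne j}K_{ij}\,\theta_iG_i^2\,\theta_jG_j^2 .
\]
Restrict the integral in \eqref{eq:planch} to $\|\zeta\|\le1/\ell$. The smoothness bound gives $\E J'\ge\kappa nk(\eta^4-\ell^{2s})$, and $\ell^{2s}=\delta_n^2=o(\eta^4)$. Since $\theta_n$ is bounded,
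\[
\Var J'\le C(n^3\ell^{2d}+n^2\ell^d)\eta^4\le Cnk^2\eta^4 .
\]
Thus $\Var J'/(\E J')^2\le C/(n\eta^4)\le C/\Lambda\to0$. Consequently $J'/N\ge\kappa\Lambda$ with probability tending to one, and \eqref{eq:alt} gives $p_n\toP0$.
\end{proof}

\section{Conclusion}

For balanced kernels, noise satisfying Condition~\ref{c:M}, and vanishing errors in the empirical $L^4$ norm, we have characterised when the KGCM keeps its level over all in-sample regressions. Shrinking the length-scale relaxes the rate $n^{-1/4}$ of \cite{FR} to $n^{-1/6}$, and no balanced kernel goes further. The limit comes from an interaction between the bias of one regression and the dependence of the other on its responses.

Our lower bounds concern this test and the worst estimators of a given accuracy. They do not exclude better guarantees for a particular regression method, for unbalanced kernels, or for a different statistic or calibration. It would be interesting to find the exact thresholds for errors in $L^p$ with $2<p<4$, and to extend the characterisation to vector-valued $X$ and $Y$.

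\appendix
\section{Auxiliary results}\label{s:aux}

The first lemma is a form of the invariance principle for multilinear polynomials \cite{Rot,MOO}.

\begin{lemma}\label{l:lind}
Let $(V_i^1,V_i^2,V_i^3)$, for $i\le n$, be independent centred random vectors with uniformly bounded fourth moments. Let $c\in\R^n$ be deterministic, and let $\varphi:\R^3\to\R$ be bounded with bounded derivatives up to order three. Replacing these vectors by independent centred Gaussian vectors with the same covariances changes
\[
\E\varphi\Big(\big(\ip{V^l+c}{V^l+c}\big)_{l=1,2,3}\Big)
\]
by at most $C\sum_i(r_i^3+|(Ac)_i|^3)$.
\end{lemma}

\begin{proof}
Replace the vectors one at a time. Since $A_{ii}=0$, the $l$-th argument of $\varphi$ is affine in $V_i^l$, with slope $2(AV^l)_i+2(Ac)_i$. This slope is independent of the $i$-th vector, and its $L^4$ norm is at most $C(r_i+|(Ac)_i|)$. In Taylor's formula the terms of order at most two have equal expectations before and after the replacement. The expected remainders are at most $C(r_i^3+|(Ac)_i|^3)$.
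\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:oracle}]
Let $\Sigma$ be the diagonal matrix with entries $(\E\xi_i^2)^{1/2}$, which are bounded above and below. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma A\Sigma$, in decreasing order of absolute value. Their sum is zero, and $\sum_j\lambda_j^2\asymp1$. The Gaussian version of $U$ thus has the law of $\Gamma_n=\sum_j\lambda_j(G_j^2-1)$, where the $G_j$ are independent standard normal variables.

Pass to a subsequence along which $\lambda_1$ and $\sum_j\lambda_j^2$ converge, and $\sum_{j\ge2}\lambda_j(G_j^2-1)$ converges in distribution. Then $\Gamma_n\toD\Gamma$ for some $\Gamma$. If $\lambda_1\to0$, Lyapunov's theorem shows that $\Gamma$ is normal with positive variance. Otherwise $\Gamma$ is the sum of a non-zero multiple of $G_1^2$ and an independent variable. In both cases $\Gamma$ has a density, and its support is a line or a half-line. This gives the stated properties of $F$.

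For the bootstrap we use Hoeffding's device \cite{Hoe}. Let $W'$ be an independent copy of $W$. The vector $(\xi_i,W_i\xi_i,W_i'\xi_i)$ has covariance $\E(\xi_i^2)I_3$, and $\sum_ir_i^3\le\sqrt{B/n}$. By Lemma~\ref{l:lind}, the triple $(U,U^W,U^{W'})$ converges in distribution to three independent copies of $\Gamma$. If $\widehat U^W-U^W\toP0$, then $(\widehat U^W,\widehat U^{W'})$ converges to two such copies. The first two moments of $\Prob_D(\widehat U^W<t)$ therefore tend to $F(t)$ and $F(t)^2$, and so $\Prob_D(\widehat U^W<t)\toP F(t)$. By monotonicity and the continuity of $F$, the convergence is uniform in $t$. Taking $t=\widehat U$ completes the proof.
\end{proof}

\begin{lemma}\label{l:design}
Assume Condition~\ref{c:D}. Almost surely, for all large $n$, Condition~\ref{c:B} and \eqref{eq:design} hold, and there is a set $S$ of $|S|\asymp k$ indices with $K_{ij}\ge e^{-d}$ for $i,j\in S$. The constants depend only on $d$ and $p_Z$.
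\end{lemma}

\begin{proof}
Partition $\R^d$ into cubes of side $\ell$. Given $Z_j$, the number of other points in its cube is binomial with mean at most $\|p_Z\|_\infty k$. By Chernoff's bound, it exceeds $Ck$ with probability at most $e^{-k}$ if $C$ is large. Since $ne^{-k}$ is summable in $n$, almost surely, for all large $n$, every cube contains at most $Ck$ points. Summing the Gaussian decay over the cubes gives $\max_j\sum_iK_{ij}\le Ck$. As $0\le K_{ij}\le1$, we deduce that
\[
\max_j\sum_iK_{ij}^2\le Ck,\qquad N^2\le Cnk,\qquad\lambda_{\max}(K)\le Ck,\qquad N^2\mu^2\le n .
\]

For the lower bounds, fix a bounded box of probability at least $3/4$. Eventually it contains at least $n/2$ points, and it is covered by $J\le C\ell^{-d}$ cubes. Those of the $J$ cubes that have fewer than $n/(4J)$ points contain at most $n/4$ points in total. Hence at least $n/4$ points share their cube with at least $n/(4J)-1\ge\kappa k$ others. Within a cube, $K_{ij}\ge e^{-d}$. This provides the set $S$, and shows that
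\[
N^2\ge\kappa nk,\qquad\lambda_{\max}(K)\ge\frac1n\sum_{i,j}K_{ij}\ge\kappa k,\qquad N^2\mu^2\ge\kappa n .
\]
The two displays imply Condition~\ref{c:B} and \eqref{eq:design}.
\end{proof}

\end{document}
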